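# A staircase of minimax signal thresholds for the selection of grouped variables when the dimension is proportional to the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the relevant groups of a linear model can be if they are to be selected exactly, when the number $r$ of coefficients satisfies $\limsup r/n\le\kappa$. As in Alcaraz and Ciuperca (2022), the errors are i.i.d., possibly asymmetric, with a moment of order $2q>2$. The design is deterministic, with entries bounded by $C_0$ and normalized Gram eigenvalues in $[m_0,M_0]$. We also suppose centred columns, groups of bounded size and $m_0<\min(M_0,C_0^2)$. Any number of groups may be relevant. In the worst case over these models, groups of norm $n^\alpha$ can be selected consistently if and only if
$$\alpha\ \ge\ -\frac12+\frac1{2qk},\qquad k=\Big\lceil \frac{m_0}{2C_0^2\kappa}\Big\rceil .$$
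Away from the jumps of $k$, we find the minimax probability of a wrong selection up to constants, for every signal strength. It is attained by an explicit iterative correction of least squares. The adaptive group LASSO with asymmetric $L_q$ loss, weight exponent $\gamma$ and deterministic tuning misses the optimal exponent whenever $k>1+1/\gamma$.

## 1 Introduction

In many regression problems the explanatory variables come in groups, their number is comparable to the number $n$ of observations, and the errors are skewed and heavy-tailed. Every guarantee of correct selection then requires a lower bound on the smallest norm $h_0$ of a relevant group. We ask how far this bound can be lowered.

We first recall some earlier results. The oracle properties of the adaptive group LASSO with least squares loss are due to Wang and Leng (2008) for a fixed number $p$ of groups, and to Zhang and Xiang (2016) for growing $p$. Asymmetric losses were considered by Ciuperca (2021) and Hu et al. (2021) for ungrouped variables, and by Alcaraz and Ciuperca (2022), henceforth [AC], for groups. For the expectile loss and $p=O(n^c)$, $c<1/2$, Theorem 3.4 of [AC] requires $h_0\ge Kn^\alpha$ with $\alpha>(c-1)/2$. Their Theorem 4.5, which allows $p$ to be of order $n$, requires $h_0$ to stay bounded away from zero.

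For Gaussian errors, the optimal thresholds equal $n^{-1/2}$ up to logarithmic factors (Wainwright, 2009; Butucea et al., 2018). Thresholds of this size remain attainable with heavy-tailed errors under a coherence condition (Lounici, 2008), or with a random design and enough sparsity (Ndaoud and Tsybakov, 2020). Polynomial losses are known in the sequence model (Comminges et al., 2021), but its normalized design has entries $n^{1/2}$ and is not bounded. The robust regression bounds of Hsu and Sabato (2016) and Tajdini et al. (2026) concern random designs and the prediction norm. With $r$ coefficients and failure probability $\delta$, they require $n\ge Cr\log(1/\delta)$, which prevents $\delta\to0$ when $r$ is of order $n$.

The closest earlier idea is that of He et al. (1990). They show that, for algebraic tails, the tail exponent of a regression estimator is governed by its breakdown point; see Mizera and Müller (1999) for breakdown points at fixed designs. Their limit is taken with $n$ fixed. In our setting the breakdown point can be a constant $k$, while about $n^{1-1/k}$ errors are large enough to matter.

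The present paper gives matching upper and lower bounds in this regime. We work under the error and design assumptions of [AC], with centred columns and bounded group sizes, and exclude only the constants that force an orthogonal design. The worst-case critical exponent turns out to be a step function of $r/n$. Its steps are located by the constants in the design assumptions, which usually affect only multiplicative factors. To our knowledge, neither the upper nor the lower bound was known.

Section 2 presents the model. Section 3 defines the estimator and states its convergence rate and sparsity property. Section 4 gives the lower bounds, first for an arbitrary method and then for the estimator of [AC]. All proofs are in Section 5.

## 2 Model and notations

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\otimes$ for the Kronecker product. The symbol $C$ denotes positive constants not depending on $n$, and $a_n\asymp b_n$ means $C^{-1}\le a_n/b_n\le C$. For $t\ge0$, the soft thresholding and clipping functions are
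$$s_t(x)=\operatorname{sign}(x)(|x|-t)_+,\qquad c_t(x)=x-s_t(x).$$

Consider the model
$$\mathbf Y=\mathbf X\boldsymbol\beta^0+\boldsymbol\varepsilon, \tag{1}$$
where $\mathbf X$ is a deterministic $n\times r$ matrix. Its columns form $p$ groups of sizes $d_1,\dots,d_p$, and $\boldsymbol\beta^0=(\boldsymbol\beta^0_1,\dots,\boldsymbol\beta^0_p)$. The $u$th scalar coordinate of $\boldsymbol\beta$ is written $\beta_{(u)}$. Set
$$\mathcal A=\{j:\boldsymbol\beta^0_j\ne\mathbf 0\},\qquad h_0=\min_{j\in\mathcal A}\|\boldsymbol\beta^0_j\|_2,\qquad \mathcal B(\theta)=\{\boldsymbol\beta^0:h_0\ge\theta\},$$
with $h_0=\infty$ if $\mathcal A$ is empty. A *selector* is any estimator of $\mathcal A$.

Fix $q>1$ and $\tau\in(0,1)$, and let $\rho(x)=|\tau-\mathbb 1_{x<0}|\,|x|^q$. The first three assumptions are those of [AC], with their labels.

- **(A1q)** The errors are i.i.d., $\mathbb E|\varepsilon|^{2q}<\infty$, $\mathbb E\rho'(\varepsilon)=0$, and $\varepsilon$ has a positive continuous density near $0$.
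- **(A2)** All entries of $\mathbf X$ have absolute value at most $C_0$.
- **(A3)** All eigenvalues of $\boldsymbol\Upsilon_n=n^{-1}\mathbf X^\top\mathbf X$ lie in $[m_0,M_0]$, with $m_0>0$.

We add one more.

- **(A7)** Each column of $\mathbf X$ sums to zero, and $\max_jd_j\le d$ for a fixed $d$.

Centring prevents the unknown mean of the errors from being confounded with the coefficients. Throughout, we suppose that
$$m_0<\min(M_0,C_0^2). \tag{2}$$
Remark 4.1 treats the remaining case.

For $\kappa\in(0,1]$, let $\mathcal X_n(\kappa)$ be the set of grouped designs satisfying (A2), (A3), (A7) and $r\le\kappa n$. Define
$$\kappa_k=\frac{m_0}{2kC_0^2}\quad(k\ge1),\qquad k(\kappa)=\Big\lceil\frac{m_0}{2C_0^2\kappa}\Big\rceil,\qquad \alpha^*(\kappa)=-\frac12+\frac1{2q\,k(\kappa)}.$$
Thus $k(\kappa)$ is the smallest $k$ for which $\kappa_k\le\kappa$.

## 3 Corrected least squares estimator

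In this section we remove from each least squares coefficient the few errors that contribute most to it. The proofs are in Subsection 5.1.

Let $\mathbf P=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top$ be the hat matrix and $\mathbf R=(\mathbf I-\mathbf P)\mathbf Y$ the residual vector. Take a number $\bar h\ge\max_iP_{ii}$ and an integer $k\ge1$ such that
$$\chi\equiv2(k-1)\bar h<1. \tag{3}$$
Assumptions (A2) and (A3) give $P_{ii}\le C_0^2r/(m_0n)$. On $\mathcal X_n(\kappa)$ we may therefore take $\bar h=C_0^2\kappa/m_0$ and $k=k(\kappa)$. For a tuning parameter $T>0$, put
$$B=2qk+3,\qquad \Delta=\frac{2BT}{1-\chi},\qquad L=\frac{4kB}{(1-\chi)m_0^{1/2}}.$$

### 3.1 Definition and convergence rate

We first estimate the errors. Start from $\mathbf v^{(0)}=\mathbf 0$ and $\Delta_0=2(\|\mathbf R\|_\infty+BT)$, and iterate
$$v_i^{(m+1)}=R_i+\sum_{l=1}^n s_{T+\bar h\Delta_m}\big(P_{il}v_l^{(m)}\big),\qquad \Delta_{m+1}=BT+\chi\Delta_m. \tag{4}$$
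Stop at the first $m$ with $\Delta_m\le\Delta$, and set $\mathbf v=\mathbf v^{(m)}$. Since $\Delta_m$ converges geometrically to $\Delta/2$, this takes at most $C\log(2+\|\mathbf R\|_\infty/T)$ iterations, each with $O(n^2)$ operations.

Let $\mathbf a_u=(a_{ul})_{l\le n}$ be the $u$th column of $(nm_0)^{1/2}\mathbf X(\mathbf X^\top\mathbf X)^{-1}$. The estimator $\check{\boldsymbol\beta}_n$ has coordinates
$$\check\beta_{(u)}=(nm_0)^{-1/2}\Big(\mathbf a_u^\top\mathbf Y-\sum_{l=1}^n s_{T+\Delta}(a_{ul}v_l)\Big). \tag{5}$$
Without the sum, this is least squares.

She and Owen (2011) detect outliers by iterating a thresholding rule with the hat matrix. Decreasing thresholds and coherence conditions like (3) are familiar in sparse recovery (Donoho and Huo, 2001; Maleki, 2009). The difference in (4) is that each product $P_{il}v_l$ is thresholded separately. We therefore need only a few large contributions in each row, however many large errors the sample contains.

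Call $\mathbf a\in\mathbb R^n$ *regular* if
$$\operatorname{Card}\{l:|a_l\varepsilon_l|>T\}\le k-1\quad\text{and}\quad\Big|\sum_{l=1}^nc_T(a_l\varepsilon_l)\Big|\le BT. \tag{6}$$

**Lemma 3.1.** *Suppose that the errors are i.i.d. with $\mathbb E|\varepsilon|^{2q}\le\sigma^{2q}$. A deterministic vector $\mathbf a$ with $\|\mathbf a\|_2\le1$ and $\sum_la_l=0$ fails to be regular with probability at most*
$$\delta(T)\equiv T^{-2qk}\Big\{\big(\mathbb E[|\varepsilon|^{2q}\mathbb 1_{|\varepsilon|>T}]\big)^k+2\sigma^{2qk+2}T^{-2}\Big\}.$$

This leads to a nonasymptotic bound.

**Theorem 3.1.** *Suppose that the errors are i.i.d. with $\mathbb E|\varepsilon|^{2q}\le\sigma^{2q}$, and that (A3), (A7) and (3) hold. For all $T>0$ and all $\boldsymbol\beta^0$,*
$$\mathbb P\big[\|\check{\boldsymbol\beta}_n-\boldsymbol\beta^0\|_\infty>LTn^{-1/2}\big]\le\min\{1,2n\delta(T)\}\le 6n(\sigma/T)^{2qk}.$$

The estimator thus behaves as if the errors had $2qk$ moments. A median of $2k-1$ independent least squares fits multiplies the tail exponent by the same factor, but needs $2k-1$ disjoint blocks of full rank. For $C_0^2=1.1m_0$ and $r=0.4n$, three such blocks cannot exist, whereas (3) holds with $k=2$.

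### 3.2 Sparsity property

The selected groups are
$$\check{\mathcal A}_n=\{j:\|\check{\boldsymbol\beta}_{n;j}\|_\infty>LTn^{-1/2}\}.$$

**Theorem 3.2.** *Suppose that (A1q), (A2), (A3), (A7) hold, with an error law not depending on $n$, and that $\limsup r/n\le\kappa$. Take $k=k(\kappa)$ and a fixed $\bar h>C_0^2\kappa/m_0$ satisfying (3). If $K>0$, $\alpha\ge\alpha^*(\kappa)$ and $T=Kn^{1/(2qk)}/(3Ld^{1/2})$, then*
$$\lim_{n\to\infty}\ \inf_{\boldsymbol\beta^0\in\mathcal B(Kn^\alpha)}\mathbb P[\check{\mathcal A}_n=\mathcal A]=1.$$
*If $\alpha>\alpha^*(\kappa)$, the same holds with $T=n^{1/(2qk)}$, which does not involve $K$ or $\alpha$.*

Since $\alpha^*(\kappa)<0$, the relevant groups may tend to zero at a polynomial rate even when $p\asymp n$. When $p=O(n^c)$ with $c<1$, we can take $\kappa$ arbitrarily small, so every $\alpha>-1/2$ is allowed.

## 4 Lower bounds

We now show that the exponent of Theorem 3.2 cannot be improved. The proofs are in Subsection 5.2.

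### 4.1 Case of an arbitrary selector

Under (A2) and (A3), each explanatory variable is spread over a positive proportion of the observations. Nevertheless, a change in its coefficient can be compensated by the other variables everywhere except at $2k$ observations. The next lemma arranges this for a positive proportion of the variables simultaneously.

**Lemma 4.1.** *Let $k\ge1$ and $\kappa>\kappa_k$. For all large $n$, the class $\mathcal X_n(\kappa)$ contains a design with groups of size one, formed by stacking $k$ copies of an invertible $r\times r$ matrix $\mathbf Z$, $k$ copies of $-\mathbf Z$, and zero rows. There are an integer $N\le r/2$ with $N\asymp n$ and a number $\Lambda\asymp n^{1/2}$ such that:*

*(a) all entries of the first $N$ columns of $\mathbf Z$ have the same absolute value, which does not depend on $n$;*

*(b) the upper left $N\times N$ block of $\mathbf Z^{-1}$ is $\Lambda^{-1}\mathbf I_N$.*

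For a density $f$, define the translation invariant quantity
$$\phi_f(\mu)=\iint\min\{f(x)f(y),\,f(x-\mu)f(y+\mu)\}\,dx\,dy.$$

**Lemma 4.2.** *For the design of Lemma 4.1, i.i.d. errors with a known density $f$, and any $\theta>0$, every selector $\widehat{\mathcal A}$ satisfies*
$$\inf_{\boldsymbol\beta^0\in\mathcal B(\theta)}\mathbb P[\widehat{\mathcal A}=\mathcal A]\le\exp\Big(-\frac N2\,\phi_f(\Lambda\theta)^k\Big).$$

This combines a product prior, as in Butucea et al. (2018), with the classical breakdown argument that half of a sample can imitate the other half.

Let $\mathcal F_\sigma$ be the set of laws satisfying (A1q) and $\mathbb E|\varepsilon|^{2q}\le\sigma^{2q}$. The minimax probability of a wrong selection is
$$\mathcal R_n(\theta)=\sup_{\mathbf X\in\mathcal X_n(\kappa)}\ \inf_{\widehat{\mathcal A}}\ \sup_{F\in\mathcal F_\sigma}\ \sup_{\boldsymbol\beta^0\in\mathcal B(\theta)}\mathbb P[\widehat{\mathcal A}\ne\mathcal A].$$

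**Theorem 4.1.** *Suppose that (2) holds and $\kappa\notin\{\kappa_1,\kappa_2,\dots\}$, and let $k=k(\kappa)$. For all $n\ge n_0$ and all $\theta,\sigma>0$,*
$$\mathcal R_n(\theta)\asymp\min\Big\{1,\ n\Big(\frac{\sigma}{n^{1/2}\theta}\Big)^{2qk}\Big\}.$$
*The constants and $n_0$ depend only on $q,\tau,d,\kappa,C_0,m_0,M_0$. The upper bound is attained by $\check{\mathcal A}_n$ with $T=n^{1/2}\theta/(3Ld^{1/2})$.*

For signals of constant size, as in assumption (A5q) of [AC], the optimal error probability is therefore of order $n^{1-qk}$.

The least favourable law in Theorem 4.1 depends on $n$, whereas the error law in [AC] is fixed. The next theorem uses a single law and also covers the jump points.

**Theorem 4.2.** *Suppose that (2) holds. There is a law $F_*$ satisfying (A1q), depending only on $(q,\tau)$, with the following property. For all $\kappa\in(0,1]$, $K>0$ and $\alpha<\alpha^*(\kappa)$, there are designs satisfying (A2), (A3), (A7) and $\limsup r/n\le\kappa$ such that, with errors of law $F_*$,*
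$$\lim_{n\to\infty}\ \sup_{\widehat{\mathcal A}}\ \inf_{\boldsymbol\beta^0\in\mathcal B(Kn^\alpha)}\mathbb P[\widehat{\mathcal A}=\mathcal A]=0.$$
*The selector may depend on $F_*$, $K$ and $\alpha$.*

Theorems 3.2 and 4.2 give the equivalence announced in the abstract. Table 1 lists the first steps for $q=2$, the fourth moment assumption used for expectile regression.

| $C_0^2\kappa/m_0$ | $k$ | $\alpha^*$ | Order of $\mathcal R_n(\theta)$ for fixed $\theta,\sigma$ |
|---|---|---|---|
| $[1/2,\infty)$ | 1 | $-1/4$ | $n^{-1}$ |
| $[1/4,1/2)$ | 2 | $-3/8$ | $n^{-3}$ |
| $[1/6,1/4)$ | 3 | $-5/12$ | $n^{-5}$ |

*Table 1. Critical exponents for $q=2$. The last column excludes the left endpoints.*

**Remark 4.1.** (i) Condition (2) cannot be removed. If it fails, (A2), (A3) and the bound $\operatorname{tr}\boldsymbol\Upsilon_n\le rC_0^2$ force $\boldsymbol\Upsilon_n=m_0\mathbf I$. Truncation of the errors at $n^{1/(2q)}$ and Bernstein's inequality then show that least squares has maximal error $O_{\mathbb P}((\log n/n)^{1/2})$. The staircase is thus absent for orthogonal designs, but present for $M_0/m_0$ arbitrarily close to $1$.

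(ii) A polynomial loss also occurs for Student or Pareto tails. Suppose that $f(x)\ge C^{-1}(1+x)^{-1-\nu}$ for $x\ge0$. Integration over $[\mu,\mu+1]\times[0,1]$ gives $\phi_f(\mu)\ge C^{-1}\mu^{-1-\nu}$ for $\mu\ge1$. By Lemma 4.2, selection fails on that design when $\alpha<-1/2+1/((1+\nu)k)$.

(iii) The parameters used in Lemma 4.2 have a positive proportion of relevant groups, which [AC] allows. We do not determine the minimax threshold under an additional sparsity constraint.

### 4.2 Case of the adaptive group LASSO $L_q$-estimator

Let $\mathcal G_n(\boldsymbol\beta)=\sum_i\rho\big(Y_i-(\mathbf X\boldsymbol\beta)_i\big)$, with minimizer $\widetilde{\boldsymbol\beta}_n$. The estimator of [AC] minimizes
$$n^{-1}\mathcal G_n(\boldsymbol\beta)+\lambda_n\sum_{j=1}^p\|\widetilde{\boldsymbol\beta}_{n;j}\|_2^{-\gamma}\|\boldsymbol\beta_j\|_2. \tag{7}$$
Denote its set of non-zero groups by $\widehat{\mathcal A}_n$.

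**Theorem 4.3.** *Suppose that (2) holds. Let $\kappa\in(0,1]$, $\gamma>0$, $K>0$ and*
$$\alpha<-\frac12+\frac{\gamma}{2q(1+\gamma)}.$$
*Take errors of law $F_*$ and the designs of Lemma 4.1, for any fixed $k$ with $\kappa_k<\kappa$. For every deterministic sequence $\lambda_n>0$, there are parameters in $\mathcal B(Kn^\alpha)$, with at most one relevant variable, such that $\mathbb P[\widehat{\mathcal A}_n=\mathcal A]\to0$.*

This bound does not improve as $\kappa$ decreases. The estimator therefore misses the optimal exponent whenever $k(\kappa)>1+1/\gamma$. The tuning conditions of Theorem 4.5 of [AC] imply $|\mathcal A|=o(n^\gamma)$, so they cover $|\mathcal A|\asymp n$ only for $\gamma>1$. For such $\gamma$, the estimator is suboptimal on every step with $k(\kappa)\ge2$.

**Remark 4.2.** Lemma 4.1 of [AC] asserts that the $L_1$ error of $\widetilde{\boldsymbol\beta}_n$ tends to zero for $r$ up to order $n$. This cannot hold in that generality. For least squares with Gaussian errors and $\boldsymbol\Upsilon_n=\mathbf I$, that error is of order $rn^{-1/2}$. Our proofs use no result of [AC].

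## 5 Proofs

### 5.1 Proofs of Section 3

We use the following consequence of the inequality of Bennett (1962). If $W_l$ are independent and centred, $|W_l|\le b$ and $\sum_l\operatorname{Var}W_l\le V$, then for $x>0$,
$$\mathbb P\Big[\Big|\sum_lW_l\Big|\ge x\Big]\le2\Big(\frac{eV}{bx}\Big)^{x/b}. \tag{8}$$

**Proof of Lemma 3.1.** If $T<\sigma$, then $\delta(T)>1$, so suppose that $T\ge\sigma$. Put $\xi_l=a_l\varepsilon_l$. Since $|a_l|\le1$ and $\sum_l|a_l|^{2q}\le1$,
$$\sum_l\mathbb P[|\xi_l|>T]\le T^{-2q}\,\mathbb E[|\varepsilon|^{2q}\mathbb 1_{|\varepsilon|>T}].$$
By independence and a union bound over $k$-subsets, the first condition in (6) fails with probability at most the $k$th power of this quantity.

For the second condition, $\sum_la_l=0$ gives $\sum_l\mathbb E\xi_l=0$. Using $|s_T(x)|\le x^2/T$,
$$\Big|\sum_l\mathbb Ec_T(\xi_l)\Big|=\Big|\sum_l\mathbb Es_T(\xi_l)\Big|\le\frac{\sigma^2}{T}\le T.$$
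Apply (8) to $W_l=c_T(\xi_l)-\mathbb Ec_T(\xi_l)$, with $b=2T$, $V=\sigma^2$ and $x=2(qk+1)T=(B-1)T$. The second condition fails with probability at most
$$2\Big(\frac{e\sigma^2}{4(qk+1)T^2}\Big)^{qk+1}\le2(\sigma/T)^{2qk+2}.$$
Adding the two bounds gives $\delta(T)$. ∎

**Proof of Theorem 3.1.** We begin with a deterministic inequality. If $\mathbf a$ is regular and $\mathbf z\in\mathbb R^n$ satisfies $\max_l|a_l(z_l-\varepsilon_l)|\le D$, then
$$\Big|\mathbf a^\top\boldsymbol\varepsilon-\sum_ls_{T+D}(a_lz_l)\Big|\le BT+2(k-1)D. \tag{9}$$
Indeed, the expression inside the absolute value equals
$$\sum_lc_T(a_l\varepsilon_l)+\sum_l\big\{s_T(a_l\varepsilon_l)-s_{T+D}(a_lz_l)\big\}.$$
If $|a_l\varepsilon_l|\le T$, both terms in the braces vanish. There are at most $k-1$ other indices. Each contributes at most $2D$, because $s_t(x)$ is $1$-Lipschitz in each of $t$ and $x$. This proves (9), also when $\mathbf z$ and $D$ depend on the data.

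The rows $\mathbf P_i$ of $\mathbf P$ and the vectors $\mathbf a_u$ lie in the column space of $\mathbf X$. By (A7), their entries sum to zero. Moreover,
$$\|\mathbf P_i\|_2^2=P_{ii}\le1,\qquad \|\mathbf a_u\|_2^2=m_0(\boldsymbol\Upsilon_n^{-1})_{uu}\le1.$$
By Lemma 3.1, these $n+r\le2n$ vectors are all regular outside an event of probability at most $2n\delta(T)$. Suppose from now on that they are regular.

We prove by induction that
$$\|\mathbf v^{(m)}-\boldsymbol\varepsilon\|_\infty\le\Delta_m. \tag{10}$$
We have $\varepsilon_i=R_i+\mathbf P_i^\top\boldsymbol\varepsilon$ and $|P_{il}|\le(P_{ii}P_{ll})^{1/2}\le\bar h$. Regularity of the rows gives
$$\|\boldsymbol\varepsilon\|_\infty\le\|\mathbf R\|_\infty+BT+(k-1)\bar h\|\boldsymbol\varepsilon\|_\infty.$$
Since $(k-1)\bar h<1/2$, relation (10) holds for $m=0$. If it holds for $m$, apply (9) with $\mathbf a=\mathbf P_i$, $\mathbf z=\mathbf v^{(m)}$ and $D=\bar h\Delta_m$. We obtain
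$$|v_i^{(m+1)}-\varepsilon_i|\le BT+\chi\Delta_m=\Delta_{m+1}.$$
This proves (10), and hence $\|\mathbf v-\boldsymbol\varepsilon\|_\infty\le\Delta$.

Finally, $\mathbf a_u^\top\mathbf Y=(nm_0)^{1/2}\beta^0_{(u)}+\mathbf a_u^\top\boldsymbol\varepsilon$. Relation (9) with $\mathbf a=\mathbf a_u$, $\mathbf z=\mathbf v$ and $D=\Delta$ yields
$$(nm_0)^{1/2}|\check\beta_{(u)}-\beta^0_{(u)}|\le BT+2(k-1)\Delta\le\frac{4kBT}{1-\chi}.$$
This gives the first inequality of the theorem. The second is trivial for $T<\sigma$, and follows from $\delta(T)\le3(\sigma/T)^{2qk}$ otherwise. ∎

**Proof of Theorem 3.2.** Put $x=LTn^{-1/2}$ and suppose that $\|\check{\boldsymbol\beta}_n-\boldsymbol\beta^0\|_\infty\le x$. Then no irrelevant group is selected. If $h_0\ge3d^{1/2}x$, each relevant group has a coordinate of absolute value at least $3x$, and is selected. By Theorem 3.1,
$$h_0\ge3d^{1/2}LTn^{-1/2}\quad\Longrightarrow\quad\mathbb P[\check{\mathcal A}_n\ne\mathcal A]\le\min\{1,2n\delta(T)\}. \tag{11}$$

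A suitable $\bar h$ exists because $2(k(\kappa)-1)C_0^2\kappa/m_0<1$, and it bounds all $P_{ii}$ for large $n$. With either choice of $T$, the condition in (11) holds on $\mathcal B(Kn^\alpha)$ for large $n$. Furthermore, $T\to\infty$ and $nT^{-2qk}$ is constant. The expression in braces in $\delta(T)$ tends to zero by dominated convergence, so $n\delta(T)\to0$. ∎

### 5.2 Proofs of Section 4

A Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal rows. Such matrices exist for the orders $2$ and $12$, and hence, by Kronecker products, for all orders $2^i12^j$. Since $\log12/\log2$ is irrational, the ratio of consecutive numbers of this form tends to $1$.

**Proof of Lemma 4.1.** We start from three mutually unbiased bases, constructed as in Wocjan and Beth (2005). Let $\mathbf G$ be a Hadamard matrix of order $t$, indexed by $\mathbb Z_t$, and let $N=t^2$. Define $N\times N$ matrices $\mathbf U_1,\mathbf U_2,\mathbf U_3$ whose entries in row $(x,y)$ and column $(i,j)$ are, respectively,
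$$t^{-1/2}G_{jy}\mathbb 1_{x=i},\qquad t^{-1/2}G_{jx}\mathbb 1_{y=i},\qquad t^{-1/2}G_{jx}\mathbb 1_{x+y=i}.$$
Each matrix is orthogonal. The supports of two columns from different matrices meet in exactly one point. Thus, for $m\ne m'$, the matrix $\mathbf H_{mm'}=t\,\mathbf U_m^\top\mathbf U_{m'}$ has entries $\pm1$, and $\mathbf H_{mm'}/t$ is orthogonal.

Next take a Hadamard matrix of order $b+1\ge8$ whose first row consists of ones. Its columns $\mathbf w_0,\dots,\mathbf w_b$ satisfy $\sum_j\mathbf w_j=(b+1,0,\dots,0)^\top$. Put $r=(b+1)N$ and define the $r\times r$ matrix $\mathbf V=[\mathbf V_0,\dots,\mathbf V_b]$ by
$$\mathbf V_0=\mathbf w_0\otimes\mathbf H_{31},\qquad \mathbf V_j=\mathbf w_j\otimes\mathbf H_{12}+\mathbf E\quad(1\le j\le b),$$
where $\mathbf E=b^{-1}\mathbf w_0\otimes(\mathbf H_{12}-\mathbf H_{32})$.

Without the terms $\mathbf E$, the matrix $\mathbf V$ is Hadamard. The perturbation $[\mathbf 0,\mathbf E,\dots,\mathbf E]$ has entries bounded by $2/b$ and operator norm at most
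$$b^{1/2}\cdot b^{-1}(b+1)^{1/2}\cdot2t=\eta r^{1/2},\qquad \eta\equiv2b^{-1/2}<1.$$
Hence the entries of $\mathbf V$ are bounded by $1+\eta$, and its singular values lie between $(1-\eta)r^{1/2}$ and $(1+\eta)r^{1/2}$.

For $\mathbf z\in\mathbb R^N$, let $\mathbf y=\mathbf U_2^\top\mathbf U_1\mathbf z$. Then $\mathbf H_{12}\mathbf y=t\mathbf z$ and $\mathbf H_{32}\mathbf y=\mathbf H_{31}\mathbf z$, so
$$\mathbf V_0\mathbf z+\sum_{j=1}^b\mathbf V_j\mathbf y=\Big(\sum_{j=0}^b\mathbf w_j\Big)\otimes t\mathbf z=(b+1)t\,(\mathbf z,\mathbf 0,\dots,\mathbf 0). \tag{12}$$
Set $\mathbf Z=C_0\mathbf V/(1+\eta)$ and $\Lambda=C_0(b+1)t/(1+\eta)$. Relation (12) gives (b). Claim (a) holds because $\mathbf V_0$ has entries $\pm1$.

It remains to choose $b$ and $t$. Let $\psi=(1+\eta)^2/(1-\eta)^2$. By (2) and $\kappa>\kappa_k$, we can fix $b$ so large that
$$\psi^2m_0\le\min(M_0,C_0^2),\qquad \psi^2\kappa_k\le\kappa.$$
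For all large $n$ there is a Hadamard order $t$ with $\psi\kappa_kn\le(b+1)t^2\le\psi^2\kappa_kn$. Then $N\asymp n$, $\Lambda\asymp n^{1/2}$, $r\le\kappa n$, and $2kr\le\psi^2m_0n/C_0^2\le n$.

We can therefore stack $k$ copies of $\mathbf Z$, $k$ copies of $-\mathbf Z$ and $n-2kr$ zero rows. This design satisfies (A2) and (A7). The eigenvalues of $\boldsymbol\Upsilon_n=2k\mathbf Z^\top\mathbf Z/n$ lie in
$$\Big[\frac{m_0r}{\psi\kappa_kn},\ \frac{m_0r}{\kappa_kn}\Big]\subseteq[m_0,\psi^2m_0],$$
which gives (A3). ∎

For $i\le r$, we call *cell $i$* the $2k$ observations associated with row $i$ in the copies of $\mathbf Z$ and $-\mathbf Z$.

**Proof of Lemma 4.2.** Put $\mu=\Lambda\theta$. For $\boldsymbol\omega\in\{0,1\}^N$, define
$$\boldsymbol\beta^{\boldsymbol\omega}=\boldsymbol\beta^*+\mu\,\mathbf Z^{-1}(\boldsymbol\omega,\mathbf 0).$$
The first $N$ coordinates of $\boldsymbol\beta^*$ are zero. The others are chosen so large that the last $r-N$ coordinates of every $\boldsymbol\beta^{\boldsymbol\omega}$ exceed $\theta$. By Lemma 4.1(b), the first $N$ coordinates of $\boldsymbol\beta^{\boldsymbol\omega}$ equal $\theta\boldsymbol\omega$. Thus $\boldsymbol\beta^{\boldsymbol\omega}\in\mathcal B(\theta)$, and a correct selection recovers $\boldsymbol\omega$.

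Subtract the known vector $\mathbf X\boldsymbol\beta^*$ from $\mathbf Y$. For $l\le N$, cell $l$ then has density $Q_{\omega_l}$, where
$$Q_0=\prod_{m=1}^kf(x_m)f(y_m),\qquad Q_1=\prod_{m=1}^kf(x_m-\mu)f(y_m+\mu).$$
The cells are independent, and the law of all other observations does not depend on $\boldsymbol\omega$. Under the uniform prior, the probability of recovering $\boldsymbol\omega$ is at most
$$2^{-N}\int\max_{\boldsymbol\omega}\prod_{l=1}^NQ_{\omega_l}=\Big(\frac12\int\max(Q_0,Q_1)\Big)^N=\Big(1-\frac12\int\min(Q_0,Q_1)\Big)^N.$$
The minimum of two products is at least the product of the minima of their factors. Hence $\int\min(Q_0,Q_1)\ge\phi_f(\mu)^k$, and the lemma follows. ∎

The next two proofs use two observations. First, let $f_0$ be a density and suppose that $f\ge f_0/2$ and $f\ge\pi f_0(\cdot-\mu)$ for some $\pi>0$. Both products in the definition of $\phi_f(\mu)$ are then at least $(\pi/2)f_0(x-\mu)f_0(y)$, so
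$$\phi_f(\mu)\ge\pi/2. \tag{13}$$

Second, let $\xi$ have a positive continuous density on $\mathbb R$ and a finite norm $\|\xi\|_{L^{2q}}$. Let $x_0$ minimize the differentiable function $x\mapsto\mathbb E\rho(\xi-x)$. Then $\varepsilon=\xi-x_0$ satisfies (A1q). With $\tau_0=\min(\tau,1-\tau)$, minimality gives $\tau_0\mathbb E|\xi-x_0|^q\le\mathbb E|\xi|^q$. Hence $|x_0|\le(1+\tau_0^{-1/q})\|\xi\|_{L^q}$, and
$$\|\varepsilon\|_{L^{2q}}\le3\tau_0^{-1}\|\xi\|_{L^{2q}}. \tag{14}$$
This translation does not change $\phi_f$.

**Proof of Theorem 4.1.** The upper bound follows from (11) and the second inequality of Theorem 3.1, with $\bar h=C_0^2\kappa/m_0$ and the stated $T$.

For the lower bound, $\kappa>\kappa_k$ because $\kappa$ is not a jump point, so Lemma 4.1 applies. Put
$$\mu=\Lambda\theta,\qquad \sigma_1=\tau_0\sigma/6,\qquad \pi=\min\{1/2,(\sigma_1/\mu)^{2q}\}.$$
Let $\xi=W+\mu J$, where $W$ is centred Gaussian with $\|W\|_{L^{2q}}=\sigma_1$ and $J$ is an independent Bernoulli variable of parameter $\pi$. Then $\|\xi\|_{L^{2q}}\le2\sigma_1$. By (14), the law of $\xi-x_0$ belongs to $\mathcal F_\sigma$. Lemma 4.2 and (13) give
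$$\mathcal R_n(\theta)\ge1-\exp\big(-2^{-k-1}N\pi^k\big)\ge\tfrac12\min\{1,2^{-k-1}N\pi^k\}.$$
The result follows from $N\asymp n$ and $\Lambda\asymp n^{1/2}$. ∎

**Proof of Theorem 4.2.** Let $\xi=W+J$, where $W$ is standard Gaussian, $J$ is independent of $W$, and
$$\mathbb P[J=2^j]=\pi_j\equiv j^{-2}2^{-2qj}\quad(j\ge1),\qquad \mathbb P[J=0]=1-\sum_j\pi_j\ge\tfrac23.$$
We have $\mathbb EJ^{2q}=\sum_jj^{-2}<\infty$. Define $F_*$ as the law of $\xi-x_0$. Its density $f$ is bounded, and (13) gives $\phi_f(2^j)\ge\pi_j/2$.

Increasing $\alpha$ shrinks $\mathcal B(Kn^\alpha)$, so we may suppose that $-1/2<\alpha<\alpha^*(\kappa)$. Let $k=k(\kappa)$, fix $\kappa'\in(\kappa_k,1]$, and take the designs of Lemma 4.1 in $\mathcal X_n(\kappa')$. For large $n$, choose $\theta\in[Kn^\alpha,2Kn^\alpha)$ such that $\Lambda\theta=2^j$ for some $j\ge1$. Then
$$N\pi_j^k\asymp n^{1-2qk(\alpha+1/2)}(\log n)^{-2k}\longrightarrow\infty.$$
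By Lemma 4.2, the quantity $\sup_{\widehat{\mathcal A}}\inf_{\boldsymbol\beta^0}\mathbb P[\widehat{\mathcal A}=\mathcal A]$ tends to zero for these designs.

Apply this with $\kappa'=\kappa_k+1/i$, $i\ge2$. Choose increasing integers $n_i$ such that the corresponding quantity is at most $1/i$ for all $n\ge n_i$. Using the $i$th construction for $n_i\le n<n_{i+1}$ gives the required designs, with $\limsup r/n\le\kappa_k\le\kappa$. ∎

**Proof of Theorem 4.3.** We may again suppose that $\alpha>-1/2$. Then $\theta=Kn^\alpha$ satisfies $\theta\to0$ and $n^{1/2}\theta\to\infty$. Choose $\nu<1/(2q)$ and $s$ with
$$(1+\gamma)(\alpha+1/2)<s<\gamma\nu,$$
and put $\bar\lambda_n=n^{s-(1+\gamma)/2}$.

Let $S_l=n^{-1}\sum_iX_{il}\rho'(Y_i)$, which is minus the $l$th partial derivative of $n^{-1}\mathcal G_n$ at $\mathbf 0$. Restricting the convex function (7) to the coordinate axes gives
$$\widehat{\mathcal A}_n=\{1\}\ \Rightarrow\ |S_1||\widetilde\beta_{(1)}|^\gamma\ge\lambda_n,\qquad \widehat{\mathcal A}_n=\emptyset\ \Rightarrow\ \max_l|S_l||\widetilde\beta_{(l)}|^\gamma\le\lambda_n. \tag{15}$$

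Denote the errors of cell $i$ by $\varepsilon^+_{im}$ and $\varepsilon^-_{im}$, $m\le k$, according to the sign of the copy of $\mathbf Z$. Since $\mathbf Z$ is invertible, $\widetilde{\boldsymbol\beta}_n=\boldsymbol\beta^0+\mathbf Z^{-1}\boldsymbol\zeta$, where $\zeta_i$ minimizes the strictly convex function
$$\Phi_i(z)=\sum_{m=1}^k\big\{\rho(\varepsilon^+_{im}-z)+\rho(\varepsilon^-_{im}+z)\big\}.$$
The $\zeta_i$ are i.i.d. They are symmetric, as is seen by exchanging the two halves of a cell. They have finite variance, because $|\zeta_i|$ is at most the largest absolute error in the cell. By (A3), the rows of $\mathbf Z^{-1}$ have norm $O(n^{-1/2})$.

*Case $\lambda_n\ge\bar\lambda_n$.* Take $\boldsymbol\beta^0=(\theta,0,\dots,0)$. Chebyshev's inequality gives $\widetilde\beta_{(1)}=\theta+O_{\mathbb P}(n^{-1/2})$.

The function $\rho'$ is locally absolutely continuous, with $|\rho''(x)|\le q(q-1)|x|^{q-2}$. Since $F_*$ has a bounded density and $2q$ moments, $\sup_{|x|\le1}\mathbb E|\varepsilon+x|^{q-2}<\infty$. It follows that $\mathbb E\rho'(\varepsilon+x)=O(|x|)$ as $x\to0$, and so $\mathbb ES_1=O(\theta)$. Also $\operatorname{Var}S_1=O(n^{-1})$. Consequently,
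$$|S_1||\widetilde\beta_{(1)}|^\gamma=O_{\mathbb P}(\theta^{1+\gamma})=o_{\mathbb P}(\bar\lambda_n).$$
By (15), the probability of a correct selection tends to zero.

*Case $\lambda_n<\bar\lambda_n$.* Take $\boldsymbol\beta^0=\mathbf 0$. Suppose that $z\ge1$, that $\varepsilon^+_{i1}\ge Az$, and that the other errors of cell $i$ lie in $[-1,1]$. For a large enough constant $A$,
$$\Phi_i'(z)\le-q\tau\big((A-1)z\big)^{q-1}+q(2k-1)(2z)^{q-1}<0,$$
and hence $\zeta_i>z$. By the definition of $F_*$, we obtain $\mathbb P[\zeta_i>z]\ge C^{-1}z^{-2q}(\log z)^{-2}$ for large $z$. Let $l^*$ be the first index maximizing $\zeta_l$ over $l\le N$. Since $2q\nu<1$ and $N\asymp n$, we have $\mathbb P[\zeta_{l^*}>n^\nu]\to1$.

Condition on the first $N$ cells, which determine $l^*$. By Lemma 4.1(b) and Chebyshev's inequality,
$$\widetilde\beta_{(l^*)}=\frac{\zeta_{l^*}}{\Lambda}+\sum_{i>N}(\mathbf Z^{-1})_{l^*i}\,\zeta_i=\frac{\zeta_{l^*}}\Lambda+O_{\mathbb P}(n^{-1/2}). \tag{16}$$

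On the other hand,
$$nS_{l^*}=\sum_{i=1}^rZ_{il^*}\Gamma_i,\qquad \Gamma_i=\sum_{m=1}^k\big\{\rho'(\varepsilon^+_{im})-\rho'(\varepsilon^-_{im})\big\}.$$
The $\Gamma_i$ are i.i.d. and symmetric, with finite positive variance. By Lemma 4.1(a), the conditional law of $nS_{l^*}$ is a translate of the law of $C\sum_{i>N}\Gamma_i$. This sum has $r-N\asymp n$ terms. The central limit theorem, with uniform convergence of the distribution functions, shows that it falls in an interval of length $o(n^{1/2})$ with probability tending to zero, uniformly in the position of the interval. Therefore $\mathbb P[|S_{l^*}|\le n^{-1/2}/\log n]\to0$.

Together with (16), this gives, with probability tending to one,
$$|S_{l^*}||\widetilde\beta_{(l^*)}|^\gamma\ge\frac{n^{\gamma\nu-(1+\gamma)/2}}{C\log n}>\bar\lambda_n.$$
By (15), the probability of a correct selection again tends to zero. In both cases the bounds depend on $\lambda_n$ only through its comparison with $\bar\lambda_n$. Choosing $\boldsymbol\beta^0$ for each $n$ according to the case completes the proof. ∎
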